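# First-Order Joint Optimization-Estimation: The Two Condition Numbers Multiply in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo et al. proposed to regulate the voltages of a distribution network by pairing each gradient step for optimal power flow (OPF) with a single gradient step for state estimation (SE). We determine how fast an architecture of this kind can be. In our linearized model, the operator broadcasts dual prices and sees the users' set-points only through a measurement matrix. In each round it may multiply once by this matrix and once by its transpose. Let $\kappa_O$ and $\kappa_S$ be the condition numbers of the regularized OPF problem and of the SE problem. We show that on instances of sufficiently large dimension every such algorithm, randomized or not, needs $\Omega(\sqrt{\kappa_O\kappa_S}\log(1/\varepsilon))$ rounds to reach relative error $\varepsilon$. Its worst-case tracking error is $\Omega(\sigma\sqrt{\kappa_O\kappa_S})$ when the solution drifts by $\sigma$ per round. With noise-free measurements and best-responding users, a nested algorithm attains both bounds up to absolute constants: the first for strongly convex costs with convex capacity sets, and the second for quadratic costs without capacity limits. In these settings, interleaving the two layers improves the worst case by at most a constant factor. For gradient-type methods, including the iteration of Guo et al. with any step sizes, the lower bounds hold on an explicit radial network.

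## I. Introduction

Feedback-based OPF solvers steer distributed energy resources by reacting to the present voltages of the network [2]. Since few nodes of a distribution network carry sensors, these voltages have to be estimated. In a large network the estimator is itself an iterative method, and each of its iterations takes time during which the grid changes. The operator must therefore decide how much estimation to perform between two dispatch decisions.

The scheme of [3] solves the SE problem completely before each OPF step, and [4] couples the optimizer to a Kalman filter. Guo, Zhou, Zhao, Chen, Hug and Summers [1] put both layers on one time scale, with one SE gradient step per OPF step. They interpret their iteration as a primal-dual method for a single problem whose objective is the sum of the two objectives. This suggests that a well-designed joint method might cost only as much as the two tasks together. Later work gives explicit sufficient bounds on the time-scale separation of a given iteration [5], or removes the separation with a model-based observer that is fed the control input [6]. To our knowledge, no lower bound is known that covers all ways of combining the two layers.

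For a single strongly convex problem, the optimal number of iterations scales with the square root of the condition number [7], also for randomized methods [8], [9]. Related tracking bounds appear in [10]. Products of two condition numbers arise in decentralized and affinely constrained optimization [11], [12] and in bilevel optimization [13], [14]. There the second matrix encodes a constraint or defines the lower-level solution. Here it does not occur in the optimization problem at all, the state is fully observable, and one operator holds every measurement. We show that the product is nevertheless unavoidable. Writing $\Lambda=\sqrt{\kappa_O\kappa_S}$, our contributions are the following.

1) *Lower Bounds:* In the first-order model of Section II and in large dimension, every algorithm needs $\Omega(\Lambda\log(1/\varepsilon))$ rounds and has worst-case tracking error $\Omega(\Lambda\sigma)$. The operator may use randomness, unlimited memory and unlimited computation. Each task alone needs only $O(\sqrt{\kappa_O}\log(1/\varepsilon))$ or $O(\sqrt{\kappa_S}\log(1/\varepsilon))$ rounds.

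2) *Time Scales:* For noise-free measurements and best-responding users, we match the first bound for general strongly convex costs, and the second for quadratic costs without capacity limits. No logarithmic factor is lost. The matching algorithm holds its prices fixed for $\Theta(\sqrt{\kappa_S})$ rounds at a time.

3) *Radial Networks:* For gradient-type methods, both lower bounds hold on a radial network with the measurement structure of [1] and a quadratic cost that couples neighbouring feeders.

Several of our tools are borrowed. We start from Nesterov's chain [7], insert delays between its links as in [11], [14], and make it resistant to proximal steps in the spirit of [15]. Randomization is handled by a random rotation, as in [8], [9], [16]. The algorithm combines gradient extrapolation [17] with error feedback [18]. The new ingredient is a response of the users that moves a constrained voltage at once but stays invisible to the estimator at that node for $\Theta(\sqrt{\kappa_S})$ rounds.

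Section II sets up the model. Section III gives the lower bounds and the matching algorithm, Section IV the radial example, and Section V the conclusions. The longer proofs are in the Appendix.

*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_A^2=x^\top Ax$. The projections onto a set $\mathcal X$ and onto the nonnegative orthant are $[\cdot]_{\mathcal X}$ and $[\cdot]_+$. The $i$-th standard basis vector is $\delta_i$.

## II. Modelling and Problem Setup

### A. Network and Measurement Modelling

Let $u$ collect the power injections. It lies in a nonempty closed convex capacity set $\mathcal X$. Under a linearized power flow model, the voltage limits in round $t=1,2,\dots$ read $Hu\le b_t$. As in [1, Section II], the target is the saddle point $(u_t^*,\mu_t^*)$, over $u\in\mathcal X$ and prices $\mu\ge0$, of the regularized Lagrangian

$$\mathcal L_t(u,\mu)=C_t(u)+\mu^\top(Hu-b_t)-\frac{\phi}{2}\|\mu\|^2,\qquad \phi>0. \tag{1}$$

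The users' best response is $\bar u_t(\mu)=\arg\min_{u\in\mathcal X}\mathcal L_t(u,\mu)$. The measurements, scaled by their weights, are $y=Mu$. The weighted least squares SE objective is then $\frac12\|Mz-y\|^2$.

**Assumption 1.** Each $C_t$ is differentiable and $\alpha$-strongly convex, $\|H\|\le h$, and $\gamma I\preceq M^\top M\preceq\Gamma I$ with $\gamma>0$. The condition numbers

$$\kappa_O=\frac{h^2}{\alpha\phi},\qquad \kappa_S=\frac{\Gamma}{\gamma}$$

are both at least $12$.

The condition $\gamma>0$ is full observability. The threshold $12$ can always be met by enlarging $h$ and $\Gamma$. All instances below satisfy Assumption 1 with fixed, arbitrary values of these constants.

### B. Joint OPF-SE Algorithms

For problem (1), the iteration of [1] is

$$\begin{aligned}u_{t+1}&=[u_t-\epsilon\nabla_u\mathcal L_t(u_t,\mu_t)]_{\mathcal X},\\ \mu_{t+1}&=[\mu_t+\epsilon(Hz_t-b_t-\phi\mu_t)]_+,\\ z_{t+1}&=z_t-\epsilon M^\top(Mz_t-y_t).\end{aligned}\tag{2}$$

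The users run the first line and the operator runs the other two. Prices go to the users, and only measurements come back. We keep this flow of information and free the remaining design choices.

**Definition 1 (First-Order Joint Algorithm).** The operator knows $H$, the constants $\alpha,\phi,h,\gamma,\Gamma$, an initial price $\mu_0\ge0$ and an initial estimate $z_0$. It is not given $C_t$, $\mathcal X$ or $M$. The users start at $u_0=\bar u_1(\mu_0)$. Round $t$ has four steps.

- [S1] The operator learns $b_t$. It chooses a price $\mu_t\ge0$ and a point $z_t$.
- [S2] The users form $u_t$ from their earlier points by finitely many affine combinations, gradient steps and proximal steps. The latter two are
$$u\mapsto[u-\epsilon\nabla_u\mathcal L_s(u,\mu_s)]_{\mathcal X},\qquad u\mapsto\arg\min_{v\in\mathcal X}\ \mathcal L_s(v,\mu_s)+\tfrac\eta2\|v-u\|^2,$$
with $s\le t$ and $\eta\ge0$. The operator prescribes these operations and their parameters.
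- [S3] The operator receives $y_t=Mu_t$ and $Mz_t$.
- [S4] The operator chooses a vector $r_t$ and receives $M^\top r_t$.

Each choice may be any measurable function of the operator's information and of private randomness.

The choice $r_t=Mz_t-y_t$ yields the SE gradient, and $\eta=0$ yields the best response. The definition covers (2), momentum, adaptive step sizes, conjugate gradients and inner loops of any length. A randomized operator can add independent Gaussian noise to $y_t$ itself, so Theorem 1 below also covers noisy measurements. An operator that has factorized $M^\top M$ in advance is outside the model.

### C. Error Measure

Define

$$D_t(\mu)=\mathcal L_t(u_t^*,\mu)-\mathcal L_t(\bar u_t(\mu),\mu),\qquad \mathcal E_t(\mu)^2=2D_t(\mu)+\phi\|\mu-\mu_t^*\|^2 .$$

By strong convexity, $\mathcal E_t$ controls both the dispatch error and the price error:

$$\mathcal E_t(\mu)^2\ge\alpha\|\bar u_t(\mu)-u_t^*\|^2+\phi\|\mu-\mu_t^*\|^2. \tag{3}$$

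The *initial error* is $\Delta=\max\{\mathcal E_1(\mu_0),\sqrt\alpha\|z_0-u_0\|\}$. An instance is *static* if $C_t$ and $b_t$ do not depend on $t$.

**Definition 2 (Quadratic Instances and Drift).** An instance is *quadratic* if $\mathcal X$ is the whole space and $C_t(u)=\frac12\|u-a_t\|_Q^2$ for a fixed $Q\succeq\alpha I$. In that case

$$\mathcal E_t(\mu)=\|\mu-\mu_t^*\|_S,\qquad S=\phi I+HQ^{-1}H^\top .$$

It has *drift* $\sigma$ if $\|u^*_{t+1}-u^*_t\|_Q\le\sigma$ and $\|\mu^*_{t+1}-\mu^*_t\|_S\le\sigma$ for all $t$.

This is the bounded variation of the saddle point assumed in [1], written in norms that give both variables the same units.

## III. Lower Bounds and an Optimal Online Algorithm

### A. The Hard Instance

Let $p$ be the largest integer with $6p(p-1)\le\kappa_S$. Then $p\ge2$ and $\kappa_S<6p(p+1)\le9p^2$. Define the orthogonal vectors

$$f^\pm=\Big(\tfrac{\pm1}{\sqrt{p-1}},\dots,\tfrac{\pm1}{\sqrt{p-1}},\,1\Big)^\top\in\mathbb R^p,\qquad\|f^\pm\|^2=2 .$$

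**Lemma 1.** *There is a lower bidiagonal $p\times p$ matrix $M_0$, with no zero on either of its two diagonals, such that $\gamma I\preceq M_0^\top M_0\preceq\Gamma I$ and $M_0f^+$ is a multiple of $\delta_1$.*

*Proof.* For $v\in\mathbb R^p$ put $\xi_0=0$ and $\xi_l=v_l/f_l^+$. Set $(M_0v)_l=\sqrt{3p\gamma/2}\,(\xi_l-\xi_{l-1})$. For $v=f^+$ only the first entry is nonzero. Let $E=\sum_{l=1}^p(\xi_l-\xi_{l-1})^2$. Since $\xi_l^2\le lE$,

$$\|v\|^2=\frac1{p-1}\sum_{l<p}\xi_l^2+\xi_p^2\le\frac{3p}2E .$$

Also $E\le4\sum_l\xi_l^2\le4(p-1)\|v\|^2$. Hence $\gamma\|v\|^2\le\|M_0v\|^2\le6p(p-1)\gamma\|v\|^2$. ∎

The last coordinate of a block will carry a voltage limit. It holds half of the squared norm of $f^+$, yet the measurement of $f^+$ appears only at the opposite end of the block.

Take $J$ blocks, put $d=Jp$, and let $M=\operatorname{diag}(M_0,\dots,M_0)$. Write $f_j^\pm$ for the copy of $f^\pm$ in block $j$. Let $c_j=\delta_{jp}$, and let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{c_1,\dots,c_J\}$. We identify the price space with this span and set $H=h\Pi$. The vectors

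$$w_j=\tfrac12\big(f_j^--f_{j+1}^+\big),\qquad 1\le j<J,$$

are orthonormal. Let $P$ be the orthogonal projection onto their span, and put

$$Q=\alpha P+\frac{h^2}{\phi}(I-P)\succeq\alpha I .$$

A price on block $j$ thus moves the users of block $j+1$ along $f^+_{j+1}$. To record the progress of an algorithm, let

$$V_i=\operatorname{span}\{\delta_1,\dots,\delta_i\},\qquad Y_i=\Pi V_i+P\Pi V_i .$$

**Lemma 2.** *For every integer $K\ge1$ and all sufficiently large $J$, the following hold.*

*(a) For $i<d$ we have $MV_i\subseteq V_{i+1}$, $M^\top V_i\subseteq V_i$ and $MY_i\subseteq V_{i+1}$.*

*(b) There is a vector $x$ in the price space with $\|x\|_S=1$ and $Sx\in\operatorname{span}\{c_1\}$ such that, for $i=p+K-1$,*

$$\min\Big\{\sqrt\phi\,\operatorname{dist}(x,\Pi V_i),\ \sqrt\alpha\,\operatorname{dist}(Q^{-1}H^\top x,Y_i)\Big\}\ge\tfrac16e^{-9K/\Lambda}.$$

*Proof.* See Appendix A. ∎

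Given bounded amplitudes $\omega_t\ge0$, let every entry of $\mu_0$ equal $\sup_t\omega_t/\sqrt\phi$, and set

$$C_t(u)=\tfrac12\|u-Q^{-1}H^\top\mu_0\|_Q^2,\qquad b_t=-\phi\mu_0-\omega_tSx,\qquad z_0=0. \tag{4}$$

With $\nu=\mu-\mu_0$ we have $\nabla_u\mathcal L_t=Qu+H^\top\nu$. Hence $\bar u_t(\mu)=-Q^{-1}H^\top\nu$ and $H\bar u_t(\mu)-b_t-\phi\mu=S(\omega_tx-\nu)$. Since $\|x\|\le1/\sqrt\phi$, the vector $\mu_0+\omega_tx$ is nonnegative, and therefore

$$\mu_t^*=\mu_0+\omega_tx,\qquad u_t^*=-\omega_tQ^{-1}H^\top x. \tag{5}$$

This quadratic instance has $u_0=0$, initial error $\omega_1$ and drift $\sup_t|\omega_{t+1}-\omega_t|$.

The users' steps are $u\mapsto u-\epsilon(Qu+H^\top\nu_s)$ and $u\mapsto(Q+\eta I)^{-1}(\eta u-H^\top\nu_s)$. Both $Q$ and $(Q+\eta I)^{-1}$ are linear combinations of $I$ and $P$, and $P^2=P$. However many steps the users take, it follows that

$$u_t=v+Pv'\quad\text{for some } v,v'\in\operatorname{span}\{\nu_1,\dots,\nu_t\}, \tag{6}$$

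with coefficients determined by the operator's instructions.

### B. Lower Bound Analysis

**Theorem 1 (Lower Bounds).**

*(i) For every $\Delta>0$ and $t\ge1$, there is a distribution over static quadratic instances, of one finite dimension and with initial error $\Delta$, on which every first-order joint algorithm satisfies*

$$\min\big\{\sqrt\alpha\|u_t-u_t^*\|,\ \sqrt\phi\|\mu_t-\mu_t^*\|\big\}\ge\frac\Delta7e^{-9t/\Lambda} \tag{7}$$

*with probability at least $0.99$.*

*(ii) For every $\sigma>0$ and $t\ge\Lambda$, there is a distribution over quadratic instances, of one finite dimension and with initial error $0$ and drift $\sigma$, on which every first-order joint algorithm satisfies*

$$\min\big\{\sqrt\alpha\|u_t-u_t^*\|,\ \sqrt\phi\|\mu_t-\mu_t^*\|\big\}\ge\frac{\Lambda\sigma}{189} \tag{8}$$

*with probability at least $0.99$. In these instances only $b_t$ varies.*

*Proof.* See Appendix B. ∎

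Both the prices and the physical dispatch are far from optimal. In part (ii) this happens although the algorithm starts at the exact solution, may run for arbitrarily long, and is told every change of the data. The dimension grows with $t$. The theorem thus limits guarantees that are uniform in the network size, and makes no claim about $t\to\infty$ on one fixed network.

### C. Optimal Online Joint OPF-SE Algorithm

We now attain these bounds. Put

$$\tau=4\sqrt{\kappa_O},\qquad\theta=\frac{\tau}{1+\tau},\qquad T=\big\lceil\tfrac54\sqrt{\kappa_S}\,\big\rceil .$$

We use the following standard fact [19, Ch. 12]. Given $Mv$, $T$ steps of the Chebyshev iteration for $\min_z\frac12\|Mz-Mv\|^2$ use one gradient each and multiply $\|z-v\|$ by at most

$$2\Big(\frac{\sqrt{\kappa_S}-1}{\sqrt{\kappa_S}+1}\Big)^T\le2e^{-5/2}\le\frac16. \tag{9}$$

Superscripts below count price updates. The users play the best response $u_t=\bar u_t(\mu_t)$ in every round.

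> **Algorithm 1 (Nested OPF-SE with Residual Feedback)**
>
> [S0] Set $\lambda^0=\mu^0=\mu_0$ and $z^0=z_0$. In round 1, broadcast $\mu^0$, read $y^0$, and set $s^0=y^0-Mz^0$.
>
> For $k=1,2,\dots$:
>
> [S1] Hold the price $\mu^{k-1}$ for $T$ rounds. Starting from $z^{k-1}$, run $T$ Chebyshev steps on $\frac12\|Mz-y^{k-1}-\theta s^{k-1}\|^2$. Call the result $z^k$.
>
> [S2] In the next round, $t_k=1+k(T+1)$, compute
> $$\lambda^k=\Big[\theta\lambda^{k-1}+\frac{1-\theta}{\phi}\big(Hz^k-b_{t_k}\big)\Big]_+,\qquad\mu^k=\theta\mu^{k-1}+(1-\theta)\lambda^k .$$
>
> [S3] In the same round, broadcast $\mu^k$, read $y^k$, and set $s^k=\theta s^{k-1}+y^k-Mz^k$.

Each SE problem is solved only to relative accuracy $1/6$. The residual $s^k$ passes whatever the estimator has missed to the next SE problem. This is why a fixed accuracy suffices and no logarithmic factor appears.

**Theorem 2 (Convergence).** *On every static instance satisfying Assumption 1, with noise-free measurements, Algorithm 1 gives*

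$$\mathcal E_t(\mu_t)\le3\Delta\,e^{-t/(20\Lambda)}\qquad\text{for all }t\ge1 .$$

**Theorem 3 (Online Tracking).** *On every quadratic instance satisfying Assumption 1, with drift $\sigma$ and noise-free measurements, Algorithm 1 gives*

$$\mathcal E_t(\mu_t)\le3\Delta\,e^{-t/(20\Lambda)}+115\,\Lambda\sigma\qquad\text{for all }t\ge1 .$$

*Both $b_t$ and the users' private targets $a_t$ may vary.*

*Proof of Theorems 2 and 3.* See Appendix C. ∎

By (3), Theorems 1 and 2 show that the worst-case number of rounds needed to reach error $\varepsilon\Delta$ is $\Theta(\Lambda\log(1/\varepsilon))$ for $\varepsilon\le1/50$. Theorems 1 and 3 show that the optimal dimension-free tracking bound for quadratic instances is $\Theta(\Lambda\sigma)$. We have not optimized the constants.

**Remark 1 (Comparison with [1]).** The monotonicity argument in [1, Appendix A] takes the estimated and true voltages to agree at every iteration, so it does not see the delay of Lemma 1. The tracking recursion in [1, Appendix D], stated in an unweighted norm, has a contraction factor $q$ and sums to $\sigma/(1-q)$. (Theorem 3 of [1] prints $q$ in this denominator.) There $1/(1-q)$ is at least the squared ratio of the Lipschitz constant to the monotonicity constant. For (2), when the bounds of Assumption 1 are attained, the former is at least $\max\{h,\Gamma\}$ and the latter at most $\min\{\alpha,\phi,\gamma\}$. That analysis therefore gives a factor of at least $\max\{\kappa_S^2,\kappa_O\}$, against the optimal factor $\Lambda$ found here.

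**Remark 2 (Value of Reporting Set-Points).** If the users report $u_t$, step [S1] of Algorithm 1 can be done exactly and takes no rounds. The proof of Theorem 2 then gives $O(\sqrt{\kappa_O}\log(1/\varepsilon))$ rounds. Learning the set-points only through the estimator costs a further factor of order $\sqrt{\kappa_S}$ in the worst case.

## IV. A Radial Network Example

Theorem 1 hides the instance behind a random rotation. For methods built like (2), no hiding is needed.

**Definition 3 (Gradient-Type Algorithm).** A first-order joint algorithm is of *gradient type* if, for all $t$:

- $z_t-z_0$ lies in the span of the SE gradients $M^\top(Mz_s-y_s)$ with $s<t$;
- $(\mu_t)_j=(\mu_0)_j$ unless $(Hz_s-b_s-\phi\mu_0)_j\ne0$ for some $s\le t$.

This class contains (2) with arbitrary time-varying step sizes, even a different dual step size at each node. It also allows momentum and any number of SE steps per price update.

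We use the linearized DistFlow model [20] with fixed reactive injections. In this model, the sensitivity of the voltage at one bus to the active injection at another is the resistance shared by their paths to the substation.

**Theorem 4 (Radial Networks).** *For the parameters in either part of Theorem 1, there is a single quadratic instance, with the same initial error and drift, on which every gradient-type algorithm satisfies (7) or (8), respectively. It has the following structure.*

1. *The network consists of $J$ feeders with $p$ buses each, joined at the substation. Each feeder has an upper voltage limit at its far end.*
2. *The SE problem has diagonal weights, one pseudo-measurement of each injection, and one voltage sensor at each feeder end. The measurements are noise-free.*
3. *The cost couples only buses on the same or neighbouring feeders.*

*Proof.* See Appendix D. ∎

The restriction to gradient-type algorithms is needed here. An operator that knew this structure could read the set-points off the noise-free pseudo-measurements, which is the situation of Remark 2.

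## V. Conclusions

We have determined, up to absolute constants, the dimension-free worst-case convergence rate of first-order joint OPF-SE under a linear model, and its tracking error for quadratic costs without capacity limits. Both are governed by $\sqrt{\kappa_O\kappa_S}$. Changing step sizes, adding momentum or interleaving the layers more finely cannot improve this order, and a nested algorithm attains it. Further worst-case gains need more information or structure, such as reported set-points or a preconditioned estimator. We do not give matching upper bounds for noisy measurements or for tracking with active capacity limits, and we do not treat the risk-constrained formulation of [1].

## Appendix

### A. Proof of Lemma 2

Let $j=\lfloor i/p\rfloor$, so that $\Pi V_i=\operatorname{span}\{c_1,\dots,c_j\}$. Since $\Pi w_l=\frac12(c_l-c_{l+1})$,

$$Y_i\subseteq\operatorname{span}\{c_1,\dots,c_j,w_1,\dots,w_j\}. \tag{10}$$

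*(a)* The first two inclusions hold because $M$ is lower bidiagonal. The third is trivial if $j=0$. Otherwise, all vectors listed in (10) except $w_j$ lie in $V_{jp}$, and so does $f_j^-$. The block diagonal matrix $M$ preserves $V_{jp}$. By Lemma 1, $Mf^+_{j+1}$ is a multiple of $\delta_{jp+1}$. Hence $MY_i\subseteq V_{jp+1}\subseteq V_{i+1}$.

*(b)* We have $Q^{-1}=\frac{\phi}{h^2}I+\big(\frac1\alpha-\frac\phi{h^2}\big)P$. On the price space this gives

$$S=2\phi\Big(I+\chi\sum_{l<J}(c_l-c_{l+1})(c_l-c_{l+1})^\top\Big),\qquad\chi=\frac{\kappa_O-1}8 .$$

Let $\rho\in(0,1)$ solve $\chi(1-\rho)^2=\rho$. Since $\chi>3/4$, we have $\rho>1/3$. Moreover,

$$\ln\frac1\rho\le\frac{1-\rho}{\sqrt\rho}=\frac1{\sqrt\chi}\le\frac3{\sqrt{\kappa_O}}. \tag{11}$$

Put $\tilde x_l=\rho^l+\rho^{2J+1-l}$ and $\tilde x=\sum_{l=1}^J\tilde x_lc_l$. This sequence satisfies $\tilde x_l+\chi(2\tilde x_l-\tilde x_{l-1}-\tilde x_{l+1})=0$ and $\tilde x_{J+1}=\tilde x_J$. Thus $S\tilde x$ is a multiple of $c_1$. Set $x=\tilde x/\|\tilde x\|_S$.

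Keep $j$ fixed, let $J\to\infty$, and write $A=\sum_{l\ge1}\rho^{2l}$. Then

$$\|\tilde x\|_S^2\to2\phi(1+\rho)A,\qquad\sum_{j<l\le J}\tilde x_l^2\to\rho^{2j}A,\qquad\sum_{j<l<J}(\tilde x_l-\tilde x_{l+1})^2\to\frac\rho\chi\rho^{2j}A .$$

It follows that

$$\phi\operatorname{dist}(x,\Pi V_i)^2\to\frac{\rho^{2j}}{2(1+\rho)}>\frac{\rho^{2j}}4 .$$

By (10), the orthonormal vectors $w_l$ with $l>j$ are orthogonal to $Y_i$. Also $w_l^\top Q^{-1}H^\top x=\frac h{2\alpha}(x_l-x_{l+1})$, where $x_l=c_l^\top x$. Therefore

$$\alpha\operatorname{dist}(Q^{-1}H^\top x,Y_i)^2\ge\frac{h^2}{4\alpha}\sum_{j<l<J}(x_l-x_{l+1})^2\to\frac{\kappa_O}{\kappa_O-1}\cdot\frac{\rho}{1+\rho}\,\rho^{2j}>\frac{\rho^{2j}}4 .$$

For large $J$, both weighted distances are thus at least $\rho^j/2$. Finally, $j\le1+K/p\le1+3K/\sqrt{\kappa_S}$, so (11) gives $\rho^j\ge\frac13e^{-9K/\Lambda}$. ∎

### B. Proof of Theorem 1

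Write $t=t_0+K$ with $t_0\ge0$ and $K\ge1$, and suppose that $\omega_s=0$ for $s\le t_0$. We show that, with probability at least $0.99$,

$$\min\big\{\sqrt\alpha\|u_t-u_t^*\|,\ \sqrt\phi\|\mu_t-\mu_t^*\|\big\}\ge\frac{\omega_t}7e^{-9K/\Lambda}. \tag{12}$$

The distribution will not depend on the algorithm. We may therefore condition on the operator's randomness and treat it as deterministic.

*1) The distribution.* Take $J$ and $x$ from Lemma 2, and let $N=1200\,td$. We use $N$ copies of the instance. Vectors are now $d\times N$ arrays with the Frobenius norm, and $M,P,Q,\Pi$ act by left multiplication.

Let $O$ act on the range and on the kernel of $\Pi$ as two independent Haar-distributed orthogonal maps. It commutes with $H=h\Pi$. Use instance (4) with $M$, $Q$ and $x$ replaced by $OMO^\top$, $OQO^\top$ and $O(x\delta_1^\top)$, where $\delta_1\in\mathbb R^N$. Assumption 1, the initial error and the drift are unchanged. Equations (5) and (6) hold with these replacements and with $OPO^\top$ in place of $P$.

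*2) Revealing $O$ gradually.* We maintain a subspace $\mathcal K$, invariant under $\Pi$, on which $O$ has been revealed. Initially $\mathcal K=\{0\}$. Given the past, and separately on the range and the kernel of $\Pi$, the remaining part of $O$ is a uniformly random isometry from $\mathcal K^\perp$ onto $(O\mathcal K)^\perp$. By invariance of the Haar measure, this stays true under each of the following operations on a vector $v$ determined by the past.

- *Forward:* reveal $Ov$. This adds $\Pi v$ and $(I-\Pi)v$ to $\mathcal K$.
- *Backward:* reveal $O^\top v$ and add its two components to $\mathcal K$. In each of the two parts, the component of $v$ orthogonal to $O\mathcal K$, if nonzero, is sent to a uniformly random direction orthogonal to $\mathcal K$. We generate these directions by projecting $\Pi G$ and $(I-\Pi)G$ onto $\mathcal K^\perp$, where $G$ is a fresh standard Gaussian array. Thus the new subspace lies in $\mathcal K+\operatorname{span}\{\Pi G,(I-\Pi)G\}$.

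Round $s$ is simulated with backward operations on $\nu_s$, $z_s$ and $r_s$, and with forward operations that produce the replies and the nonconstant part of $b_s$. By (6), $O^\top u_s$ is determined once $O^\top\nu_1,\dots,O^\top\nu_s$ are known.

Draw the $3t$ Gaussian arrays in advance, and let $Z\subseteq\mathbb R^N$ be the span of their rows. For a subspace $V\subseteq\mathbb R^d$, define

$$\widehat V=\{v\delta_1^\top+B:\ v\in V,\ \text{every row of }B\text{ lies in }Z\}.$$

Left multiplication by a matrix $A$ maps $\widehat V$ into $\widehat{AV}$. Each $\widehat V_i$, including $\widehat V_0$ for $V_0=\{0\}$, is invariant under $\Pi$ and contains all the Gaussian arrays. Backward operations therefore preserve the inclusion $\mathcal K\subseteq\widehat V_i$.

*3) Progress.* During the first $t_0$ rounds, $b_s$ does not depend on $O$, and $\mathcal K$ stays in $\widehat V_0$, which is invariant under every left multiplication. The later vectors $b_s$ reveal only $O(c_1\delta_1^\top)$, and $c_1\in V_p$.

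Suppose that $\mathcal K\subseteq\widehat V_i$, with $i\ge p$, once $b_s$ has been revealed in round $s$. Then $O^\top z_s\in\widehat V_i$, and $O^\top\nu_l\in\widehat{\Pi V_i}$ for all $l\le s$. By (6), $O^\top u_s\in\widehat Y_i$. By Lemma 2(a), the two replies in [S3] leave $\mathcal K$ inside $\widehat V_{i+1}$. Then $O^\top r_s\in\widehat V_{i+1}$, and the reply in [S4] also leaves $\mathcal K$ inside $\widehat V_{i+1}$. Induction gives, for $i=p+K-1$,

$$O^\top\nu_t\in\widehat{\Pi V_i},\qquad O^\top u_t\in\widehat Y_i. \tag{13}$$

*4) The error.* Right multiplication by the projection onto $Z^\perp$ does not increase the Frobenius norm. Hence, for all $v$ and $V$,

$$\operatorname{dist}(v\delta_1^\top,\widehat V)\ge\operatorname{dist}(v,V)\operatorname{dist}(\delta_1,Z). \tag{14}$$

The law of $Z$ is rotation invariant and $\dim Z\le3td$. The squared projection of $\delta_1$ onto $Z$ thus has mean at most $1/400$. By Markov's inequality, $\operatorname{dist}(\delta_1,Z)\ge\sqrt3/2>6/7$ with probability at least $0.99$. Combining (5), (13), (14) and Lemma 2(b) proves (12).

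*5) The amplitudes.* For part (i), take $t_0=0$ and $\omega_s=\Delta$ for all $s$.

For part (ii), let $K$ be an integer nearest to $\Lambda/9$. Since $t\ge\Lambda\ge12$, both $K$ and $t_0=t-K$ are at least $1$. Take $\omega_s=\sigma\min\{[s-t_0]_+,K\}$, which gives initial error $0$ and drift $\sigma$. The number $\beta=9K/\Lambda$ lies in $[5/8,11/8]$, where $\beta e^{-\beta}\ge1/3$. The right-hand side of (12) equals $\Lambda\sigma\beta e^{-\beta}/63$, which is at least $\Lambda\sigma/189$. ∎

### C. Proof of Theorems 2 and 3

Let $u^k$ be the set-point in round $t_k=1+k(T+1)$. Define

$$e^{-1}=0,\qquad e^k=\theta e^{k-1}+u^k-z^k\quad(k\ge0),$$

so that $s^k=Me^k$. For the data of round $t$, define

$$\begin{aligned}\Phi_t^k&=\frac{1+\tau}2\Big(\phi\|\lambda^k-\mu_t^*\|^2+\mathcal E_t(\mu^k)^2\Big)+\langle He^k,\lambda^k-\mu_t^*\rangle,\\ \Psi_t^k&=\Phi_t^k+\frac{\tau\alpha}2\Big(\frac{\|e^k\|^2}2+\frac{\|e^{k-1}\|^2}8\Big).\end{aligned}$$

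Since $h=\frac\tau4\sqrt{\alpha\phi}$, the inner product is at most $\frac\tau8\big(\alpha\|e^k\|^2+\phi\|\lambda^k-\mu_t^*\|^2\big)$ in absolute value. Consequently,

$$\Psi_t^k\ge\frac\tau2\mathcal E_t(\mu^k)^2,\qquad\Psi_1^0\le\Big(1+\tau+\frac\tau4+\frac\tau4\Big)\Delta^2\le2\tau\Delta^2. \tag{15}$$

Fix $k\ge1$. Put $u'=\bar u_{t_k}(\mu^{k-1})$ and $\zeta_k=\|u'-u^{k-1}\|$. We claim that

$$\Psi_{t_k}^k\le\theta\,\Psi_{t_k}^{k-1}+2\tau\alpha\zeta_k^2. \tag{16}$$

In steps 1–3 all data are those of round $t_k$. We drop this subscript and write $g^l=\lambda^l-\mu^*$.

*1) The price update.* The projection defining $\lambda^k$ and the optimality of $\mu^*$ give

$$\langle Hz^k-b-\phi\lambda^k-\tau\phi(\lambda^k-\lambda^{k-1}),g^k\rangle\ge0,\qquad\langle Hu^*-b-\phi\mu^*,g^k\rangle\le0 .$$

Subtracting the second inequality from the first yields

$$\langle H(z^k-u^*),g^k\rangle\ge\phi\|g^k\|^2+\frac{\tau\phi}2\Big(\|g^k\|^2-\|g^{k-1}\|^2+\|g^k-g^{k-1}\|^2\Big). \tag{17}$$

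*2) The users' response.* For any prices $\mu,\mu'$, strong convexity gives

$$\mathcal L(\bar u(\mu),\mu')\ge\mathcal L(\bar u(\mu'),\mu')+\frac\alpha2\|\bar u(\mu)-\bar u(\mu')\|^2 .$$

By the definition of $D$, this is the same as

$$\langle H(u^*-\bar u(\mu)),\mu-\mu'\rangle\ge D(\mu)-D(\mu')+\frac\alpha2\|\bar u(\mu)-\bar u(\mu')\|^2 .$$

Apply this with $\mu=\mu^k$, once for $\mu'=\mu^*$ and once for $\mu'=\mu^{k-1}$. Since $D(\mu^*)=0$ and $g^k=(\mu^k-\mu^*)+\tau(\mu^k-\mu^{k-1})$,

$$\langle H(u^*-u^k),g^k\rangle\ge(1+\tau)D(\mu^k)-\tau D(\mu^{k-1})+\frac{\tau\alpha}2\|u^k-u'\|^2. \tag{18}$$

Add (17) and (18). Because $z^k-u^k=\theta e^{k-1}-e^k$, the left-hand sides sum to

$$-\langle He^k,g^k\rangle+\theta\langle He^{k-1},g^{k-1}\rangle+\theta\langle He^{k-1},g^k-g^{k-1}\rangle .$$

The last term is at most $\frac{\tau\phi}2\|g^k-g^{k-1}\|^2+\frac{\tau\alpha}{32}\|e^{k-1}\|^2$. By convexity of the squared norm,

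$$\|g^k\|^2\ge(1+\tau)\|\mu^k-\mu^*\|^2-\tau\|\mu^{k-1}-\mu^*\|^2 .$$

Apply this to half of the term $\phi\|g^k\|^2$ in (17), and use $\theta(1+\tau)=\tau$. We obtain

$$\Phi^k\le\theta\Phi^{k-1}+\frac{\tau\alpha}2\Big(\frac{\|e^{k-1}\|^2}{16}-\|u^k-u'\|^2\Big). \tag{19}$$

*3) The estimator.* The SE problem in [S1] has the solution $v=u^{k-1}+\theta e^{k-1}$. By the definition of $e^k$,

$$v-z^{k-1}=(1+\theta)e^{k-1}-\theta e^{k-2},\qquad e^k=(u^k-u^{k-1})+(v-z^k).$$

Thus (9) gives

$$\|e^k\|\le\|u^k-u'\|+\zeta_k+\tfrac13\|e^{k-1}\|+\tfrac16\|e^{k-2}\| .$$

Separate the first term using $\frac12(a+b)^2\le a^2+b^2$. Apply the Cauchy–Schwarz inequality to the other three, noting that $\frac14+\frac49+\frac14\le1$. This gives

$$\frac{\|e^k\|^2}2\le\|u^k-u'\|^2+4\zeta_k^2+\frac{\|e^{k-1}\|^2}4+\frac{\|e^{k-2}\|^2}9 .$$

Together with (19),

$$\Psi^k-\theta\Psi^{k-1}\le\frac{\tau\alpha}2\Big(4\zeta_k^2+\Big(\frac7{16}-\frac\theta2\Big)\|e^{k-1}\|^2+\Big(\frac19-\frac\theta8\Big)\|e^{k-2}\|^2\Big).$$

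Since $\tau\ge8$, we have $\theta\ge8/9$. The last two coefficients are therefore nonpositive, which proves (16).

*4) Static instances.* Here $\zeta_k=0$, so (15) and (16) give $\mathcal E(\mu^k)\le2\theta^{k/2}\Delta$. The price in round $t$ is $\mu^k$ with

$$k=\Big\lfloor\frac{t-1}{T+1}\Big\rfloor\ge\frac t{T+1}-1 .$$

We have $T+1\le2\sqrt{\kappa_S}$ and $\ln(1/\theta)\ge1-\theta\ge1/(5\sqrt{\kappa_O})$. Hence

$$2\theta^{k/2}\le3e^{-t/(20\Lambda)}, \tag{20}$$

which proves Theorem 2.

*5) Quadratic instances with drift.* Put $\sigma'=(T+1)\sigma\le2\sqrt{\kappa_S}\,\sigma$. We have $a_t=u_t^*+Q^{-1}H^\top\mu_t^*$, and $\|Q^{-1}H^\top\nu\|_Q\le\|\nu\|_S$ for every $\nu$. It follows that

$$\sqrt\alpha\,\zeta_k\le\|a_{t_k}-a_{t_{k-1}}\|_Q\le2\sigma' .$$

Now $\Psi_t^k$ is a positive definite quadratic form in $(\lambda^k-\mu_t^*,\mu^k-\mu_t^*,e^k,e^{k-1})$, and the form does not depend on $t$. Its value at $(\nu,\nu,0,0)$ is at most $(1+\tau)\|\nu\|_S^2$. The triangle inequality for its square root gives

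$$\big(\Psi_{t_k}^{k-1}\big)^{1/2}\le\big(\Psi_{t_{k-1}}^{k-1}\big)^{1/2}+\sqrt{1+\tau}\,\sigma' .$$

Let $\psi_k=(\Psi^k_{t_k}/\tau)^{1/2}$. By (16),

$$\psi_k\le\sqrt\theta\,\psi_{k-1}+(1+\sqrt8)\sigma' .$$

Since $1-\sqrt\theta\ge1/(10\sqrt{\kappa_O})$, summing gives $\psi_k\le\theta^{k/2}\psi_0+80\Lambda\sigma$. By (15),

$$\mathcal E_{t_k}(\mu^k)\le2\theta^{k/2}\Delta+114\,\Lambda\sigma .$$

Before the next update, the error grows by at most $\sigma'\le\Lambda\sigma$. With (20), this proves Theorem 3. ∎

### D. Proof of Theorem 4

*1) The bounds.* Use instance (4) itself, with $t_0$, $K$ and the amplitudes from step 5 of Appendix B. During the first $t_0$ rounds, a gradient-type algorithm has $z_s=0$, $\nu_s=0$ and $u_s=0$.

Suppose that all SE gradients before round $s$ lie in $V_i$, where $i\ge p$. Then $z_l\in V_i$ for $l\le s$, and

$$Hz_l-b_l-\phi\mu_0=Hz_l+\omega_lSx\in\Pi V_i .$$

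By Definition 3, $\nu_l\in\Pi V_i$ for $l\le s$, and by (6), $u_s\in Y_i$. Lemma 2(a) puts the next gradient $M^\top M(z_s-u_s)$ in $V_{i+1}$. By induction, $\nu_t\in\Pi V_{p+K-1}$ and $u_t\in Y_{p+K-1}$. Now (5) and Lemma 2(b) give (12), and hence (7) or (8).

The SE gradients depend on $M$ only through $M^\top M$. The conclusion is therefore unaffected if we replace $M$ by another matrix with the same $M^\top M$, or change the injection coordinates orthogonally.

*2) The network.* By Lemma 1, the matrix $M_0^\top M_0-\frac\gamma2\delta_p\delta_p^\top$ is positive definite and tridiagonal, with nonzero off-diagonal entries. Write it as $U^\top WU$, with $U$ orthogonal and $W$ positive diagonal.

The entries of $\pi=U\delta_p$ are the last entries of the eigenvectors. None is zero, since the three-term recurrence would then force the whole eigenvector to vanish. By changing the signs and the order of the eigenvectors, we may assume that $0<\pi_1\le\dots\le\pi_p$.

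In each block, take $\tilde u=Uu$ as the vector of active injections, measured from the initial operating point. The constrained quantity becomes $h\pi^\top\tilde u$. Place bus $l$ on a line at total resistance $h\pi_l$ from the substation. If several $\pi_l$ coincide, put one of these buses on the line and attach the others to it as leaves. Then $h\pi^\top\tilde u$ is the voltage change at the far end of the feeder. Different feeders share no line, so their voltages do not interact.

In these coordinates, the SE Hessian of a feeder is

$$UM_0^\top M_0U^\top=W+\frac\gamma2\pi\pi^\top .$$

This is the Hessian produced by one measurement of each injection, with weight $W_{ll}$, and one measurement of the end voltage, with weight $\gamma/(2h^2)$. Finally, each $w_j$ is supported on feeders $j$ and $j+1$, so $Q$ couples only buses on the same or neighbouring feeders. ∎
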